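\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\T}{\mathsf{T}}
\newcommand{\He}{\mathsf{H}}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\im}{\operatorname{im}}

\begin{document}

\title{A Short Proof of the Behavioral Feedback Theorem for LQG Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Al Makdah, Krishnan, Katewa and Pasqualetti states that the
optimal Linear Quadratic Gaussian (LQG) input is a static function of a
finite window of inputs and outputs, with a gain given by the unique
positive semidefinite solution of two coupled Riccati equations. We give a
short proof under their assumptions: discrete time, the usual
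controllability, observability and definiteness conditions, and a window
that reaches back as many steps as the plant has states. Our starting
point, like theirs, is the classical separation theorem. We obtain the gain
as a least-squares regression coefficient and the Riccati equations by
completing squares. We also prove two points that the original argument
does not address: the gain is stabilizing, and the solution is unique.
Uniqueness comes from a dimension count, which also shows that every
stabilizing gain at which the cost is stationary is globally optimal.
\end{abstract}

\section{Introduction}
The optimal LQG controller is usually written as a Kalman filter followed
by a state feedback. For learning from data it is convenient to dispense
with the filter state and to feed back recorded signals directly.
The main result of \cite{AKKP}, Theorem~2.1 there, says that this costs
nothing, and characterizes the resulting static gain by two coupled Riccati
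equations.

The derivation in \cite{AKKP} converts between compensator forms, eliminates
the compensator state with Toeplitz matrices, differentiates a Lyapunov
equation, applies a trace duality lemma, and expands the result. It obtains
the Riccati equations as stationarity conditions for a gain that is assumed
to be stabilizing. It does not show that the particular gain in the
theorem is stabilizing, or that the equations have no second solution.
In this paper we replace these computations by orthogonality arguments,
and we prove the whole statement.

\noindent\textbf{Related work.}
Conditions made of two Lyapunov equations and a gain equation go back to
Levine and Athans \cite{LA}. The Cayley--Hamilton theorem is applied to the
windowed LQG controller in \cite{GAKP}. The formulation of \cite{AKKP} is
extended to other window lengths in \cite{SN,ST}. These papers study
gradient methods for perturbed costs, and use the observer-form realization
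that appears in our Lemma~\ref{lem:past}. In \cite{ST}, the existence of a
stabilizing gain is assumed, and the question of whether the unperturbed
cost has a benign landscape is left open.

That a minimum-norm predictor has stable extraneous modes is an idea of
Kumaresan \cite{Kum}, developed for input-output models in \cite{LJSDK}.
Lemma~\ref{lem:stable} adapts it to the closed loop.
Lemma~\ref{lem:compare} is a variant of the cost-difference identity for
state feedback \cite{FGKM}. For full-order state-space controllers in
continuous time, minimal stationary points \cite{ZTL} and all local minima
\cite{ZT} are globally optimal, although other stationary points need not
be. Orthogonality to the whole past, which we use to certify optimality,
is a time-domain analogue of the frequency-domain conditions in
\cite{LLNZ,ZT}. An older relative of Corollary~\ref{cor:global} is the
uniqueness theorem for ARMA estimation in \cite{AS}. None of the results
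in these two paragraphs is assumed below.

\noindent\textbf{Contributions.}
All results hold under the assumptions of \cite{AKKP}, recalled in
Section~\ref{sec:setup}. First, we derive the gain and the Riccati
equations from the Cayley--Hamilton theorem and two short identities
(Lemmas~\ref{lem:riccati} and~\ref{lem:compare}). This replaces the
derivation in \cite{AKKP}. Second, we supply stability and uniqueness
(Lemmas~\ref{lem:stable} and~\ref{lem:past}), for which we know of no
earlier proof. Third, we deduce that the cost has no suboptimal stationary
point among the stabilizing gains (Corollary~\ref{cor:global}).

\noindent\textbf{Notation.}
The symbols $X^\T$, $X^\He$ and $X^\dagger$ denote the transpose, conjugate
transpose and Moore--Penrose inverse. Tuples are stacked as columns. A
matrix is stable if its eigenvalues lie in the open unit disk. Random
vectors $a,b$ are orthogonal if $\E[ab^\T]=0$. We omit the argument $t$
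when possible and write $z^+$ for $z(t+1)$.

\section{Problem setup and main result}\label{sec:setup}
The plant and the cost are
\begin{gather}
x^+=Ax+Bu+w,\qquad y=Cx+v, \label{eq:plant}\\
\mc J=\lim_{T\to\infty}\frac1T\,
\E\sum_{t=0}^{T-1}\big(x^\T Q_xx+u^\T R_uu\big), \label{eq:cost}
\end{gather}
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The input
$u(t)$ may depend on $y(0),\dots,y(t)$. The initial state and all noise
samples are independent, centered and Gaussian. The covariances of $w$ and
$v$ are $Q_w\succeq0$ and $R_v\succ0$, and the weights satisfy
$Q_x\succeq0$ and $R_u\succ0$. The pairs $(A,B)$ and $(A,Q_w^{1/2})$ are
controllable, and $(A,C)$ and $(A,Q_x^{1/2})$ are observable.

We use the separation theorem \cite{KS,Ber} in the following form:
\emph{there is a compensator
\begin{equation}\label{eq:comp}
x_c^+=Ex_c+Fy,\qquad u=Gx_c+Hy,\qquad x_c\in\mathbb R^n,
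\end{equation}
whose closed loop with \eqref{eq:plant} is stable and attains the minimum
$\mc J^*$ of \eqref{eq:cost}.} An average cost ignores transients, so it
does not single out one input. As in \cite{AKKP}, the minimizer $u^*$ means
the input generated by \eqref{eq:comp}. We start the compensator at
$x_c(0)=0$.

Let $z(t)=(U,Y,W,V)$, where $U,W$ list the samples of $u,w$ at times
$t-n,\dots,t-1$, and $Y,V$ list those of $y,v$ at times $t-n,\dots,t$. The
measured part is $y_z=(U,Y)=\mc Cz$. Iterating \eqref{eq:plant} defines
matrices $\mc F_i,\mc G_i$ such that
\begin{align*}
Y&=\mc Ox(t-n)+\mc F_1U+\mc F_3W+V,\\
x(t)&=A^nx(t-n)+\mc G_1U+\mc G_2W,
\end{align*}
where $\mc O=(C,CA,\dots,CA^n)$ is injective. Thus $x=\mc Hz$ with
\[
\mc Hz=A^n\mc O^\dagger(Y-\mc F_1U-\mc F_3W-V)+\mc G_1U+\mc G_2W.
\]
For an arbitrary vector $z$, form $z^+$ by dropping the oldest sample of
each of the four blocks and appending, respectively,
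\[
u,\qquad C(A\mc Hz+Bu+w)+v^+,\qquad w,\qquad v^+.
\]
This rule defines the matrices of the behavioral model of \cite{AKKP},
\begin{equation}\label{eq:z}
z^+=\mc Az+\mc B_uu+\mc B_ww+\mc B_vv^+.
\end{equation}
Let $\mc Z$ be the subspace of genuine windows, defined by
$Y-\mc F_1U-\mc F_3W-V\in\im\mc O$. By construction, \eqref{eq:z} preserves
$\mc Z$ and reproduces \eqref{eq:plant} on it, with $x=\mc Hz$. The
behavioral LQG problem is therefore \eqref{eq:cost}, with $x^\T Q_xx$
written as $z^\T Q_zz$ and $Q_z=\mc H^\T Q_x\mc H$.

For a feedback $u=Ky_z$, put
\[
\mc A_K=\mc A+\mc B_uK\mc C,\qquad Q_K=Q_z+\mc C^\T K^\T R_uK\mc C.
\]
We call $K$ stabilizing if $\mc A_K$ is stable. We also write
$N=\mc B_wQ_w\mc B_w^\T+\mc B_vR_v\mc B_v^\T$ and, for $M,P\succeq0$,
\begin{align*}
S_M&=(R_u+\mc B_u^\T M\mc B_u)^{-1}, & L&=S_M\mc B_u^\T M\mc A,\\
\Sigma&=\mc CP\mc C^\T, & \Pi&=P\mc C^\T\Sigma^\dagger\mc C.
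\end{align*}

\begin{theorem}[\textbf{Behavioral form of the LQG controller}]
\label{thm:main}
Under the assumptions of this section, the equations
\begin{equation}\label{eq:riccati}
\begin{aligned}
M={}&\mc A^\T M\mc A-L^\T S_M^{-1}L+Q_z\\
&+(I-\Pi)^\T L^\T S_M^{-1}L(I-\Pi),\\
P={}&\mc AP\mc A^\T-\mc A\Pi P\mc A^\T+N\\
&+(\mc A-\mc B_uL)\Pi P(\mc A-\mc B_uL)^\T
\end{aligned}
\end{equation}
have exactly one solution with $M\succeq0$ and $P\succeq0$. Its gain
\begin{equation}\label{eq:gain}
\mc K=-(R_u+\mc B_u^\T M\mc B_u)^{-1}\mc B_u^\T M\mc AP\mc C^\T
(\mc CP\mc C^\T)^\dagger
\end{equation}
is stabilizing and attains $\mc J^*$, and $u^*(t)=\mc Ky_z(t)$ for all
$t\ge n$.
\end{theorem}

Substituting the definitions of $L$ and $\Pi$ turns \eqref{eq:riccati} into
the equations printed in \cite{AKKP}. The proof is in the Appendix. For
existence, we regress the optimal input on $y_z$, and \eqref{eq:gain} is
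the minimum-norm solution of the resulting optimality condition. For
uniqueness, we show that a gain which cannot be improved to first order
using the window cannot be improved using the whole past.

\begin{example}[\textbf{Why stability needs a proof}]
Take $n=m=p=1$, $A=0$ and $B=C=Q_x=R_u=Q_w=R_v=1$. Then $u^*=0$, so every
gain $[\kappa\ \ 0\ \ 0]$ reproduces $u^*$ from
$y_z=(u(t-1),y(t-1),y(t))$. But $\kappa$ is a closed-loop eigenvalue, so a
gain can reproduce the optimal input without being stabilizing. The
pseudoinverse in \eqref{eq:gain} selects $\kappa=0$.
\end{example}

\section{Implications for gradient methods}
Let $\mc J(K)$ be the cost of the feedback $u=Ky_z$. Gradient descent on
this function is tested numerically in \cite{AKKP}. The proof of
Theorem~\ref{thm:main} identifies its stationary points.

\begin{corollary}[\textbf{Stationary gains are optimal}]\label{cor:global}
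Under the assumptions of Section~\ref{sec:setup}, if $K$ is stabilizing and
$\nabla\mc J(K)=0$, then $\mc J(K)=\mc J^*$.
\end{corollary}

Indeed, Lemma~\ref{lem:past} with $K'=\mc K$ gives
$\mc J^*\ge\mc J(K)$. The corollary does not assert that gradient descent
converges, since costs of this kind need not be coercive \cite{ST}.

\section{Conclusion and future work}
Given the separation theorem, the behavioral characterization of the LQG
controller follows from least squares, a property of shift matrices and a
dimension count. The same argument excludes suboptimal stationary gains.
It would be useful to have a quantitative version of the dimension count,
since that could lead to convergence rates for gradient methods.

\appendix
Extend the noises to all integer times. A stable loop then has a unique
stationary solution, its \emph{steady state}, which is a convergent series
in the past noise. For a stabilizing $K$, the steady state lies in $\mc Z$,
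and $\mc J(K)=\E[z^\T Q_Kz]\ge\mc J^*$. The equations
\begin{equation}\label{eq:lyap}
M=\mc A_K^\T M\mc A_K+Q_K,\qquad P=\mc A_KP\mc A_K^\T+N
\end{equation}
then have unique solutions $M,P\succeq0$, and $P=\E[zz^\T]$.

\subsection{The Riccati equations}
\begin{lemma}[\textbf{Lyapunov form}]\label{lem:riccati}
Let $M,P\succeq0$. A gain $K$ equals \eqref{eq:gain} if and only if
\begin{equation}\label{eq:normal}
K\Sigma+LP\mc C^\T=0\quad\text{and}\quad K=K\Sigma\Sigma^\dagger.
\end{equation}
For this gain, \eqref{eq:riccati} and \eqref{eq:lyap} are the same
equations.
\end{lemma}
\begin{proof}
The gain \eqref{eq:gain} is $-LP\mc C^\T\Sigma^\dagger$, so the first claim
follows from $\ker\Sigma\subseteq\ker P\mc C^\T$. For this gain,
$K\mc C=-L\Pi$. Completing the square gives
\begin{align*}
\mc A_K^\T M\mc A_K+Q_K={}&\mc A^\T M\mc A-L^\T S_M^{-1}L+Q_z\\
&+(K\mc C+L)^\T S_M^{-1}(K\mc C+L),
\end{align*}
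where $K\mc C+L=L(I-\Pi)$. Next,
$\mc A_K=\mc A(I-\Pi)+(\mc A-\mc B_uL)\Pi$ and
$\Pi P\Pi^\T=\Pi P=P\Pi^\T$. Hence the cross terms in
$\mc A_KP\mc A_K^\T$ vanish, which leaves
\[
\mc A(P-\Pi P)\mc A^\T+(\mc A-\mc B_uL)\Pi P(\mc A-\mc B_uL)^\T.\qedhere
\]
\end{proof}

\subsection{Comparing two gains}
For a stabilizing $K$, with $M,P$ as in \eqref{eq:lyap}, define in steady
state
\[
g=R_uu+\mc B_u^\T M\mc A_Kz.
\]
If $K'$ is also stabilizing, primes denote its steady state under the same
noise, and $\tilde z=z'-z$, $\tilde u=u'-u$. Since
$\tilde z^+=\mc A_{K'}\tilde z+\mc B_u(K'-K)y_z$, we have
\begin{equation}\label{eq:series}
\tilde z(t)=\sum_{j\ge0}\mc A_{K'}^j\mc B_u(K'-K)\,y_z(t-1-j).
\end{equation}

\begin{lemma}[\textbf{Cost difference}]\label{lem:compare}
With $d=(K'-K)(y_z+\mc C\tilde z)$,
\begin{equation}\label{eq:diff}
\mc J(K')-\mc J(K)=2\,\E[g^\T d]
+\E[\tilde z^\T Q_z\tilde z+\tilde u^\T R_u\tilde u].
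\end{equation}
Consequently,
\begin{equation}\label{eq:grad}
\tfrac12\nabla\mc J(K)=\E[gy_z^\T]=S_M^{-1}(K\Sigma+LP\mc C^\T).
\end{equation}
\end{lemma}
\begin{proof}
We have $\tilde u=K\mc C\tilde z+d$ and
$\tilde z^+=\mc A_K\tilde z+\mc B_ud$. Expanding $\mc J(K')$ gives
\eqref{eq:diff} with the cross term
$2\,\E[z^\T Q_K\tilde z+u^\T R_ud]$. The new noise $(w,v^+)$ is independent
of $\tilde z^+$, so stationarity gives
\[
\E[z^\T M\tilde z]=\E[(\mc A_Kz)^\T M(\mc A_K\tilde z+\mc B_ud)].
\]
By \eqref{eq:lyap}, this reads
$\E[z^\T Q_K\tilde z]=\E[z^\T\mc A_K^\T M\mc B_ud]$. The cross term is thus
$2\,\E[g^\T d]$. For $K'=K+\epsilon\Delta$, \eqref{eq:series} shows that
$\tilde z$ and $\tilde u$ are $O(\epsilon)$ in $L^2$. Hence \eqref{eq:diff}
equals $2\epsilon\,\E[g^\T\Delta y_z]+O(\epsilon^2)$. Finally,
$g=S_M^{-1}(Ky_z+Lz)$, which gives \eqref{eq:grad}.
\end{proof}

\subsection{Stability}
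Let $\mc S$ denote the map that drops the oldest sample of each block and
appends zero. It is nilpotent and does not increase norms. For complex $r$
and $|\lambda|\ge1$,
\begin{equation}\label{eq:shift}
r^\He\mc Sr=\lambda r^\He r\quad\Longrightarrow\quad r=0.
\end{equation}
Indeed, the hypothesis gives
$\|\mc Sr-\lambda r\|^2=\|\mc Sr\|^2-|\lambda|^2\|r\|^2\le0$, and $\mc S$
has no nonzero eigenvalue.

\begin{lemma}[\textbf{Two stability tests}]\label{lem:stable}
A gain $K$ is stabilizing if either of the following holds.
\begin{enumerate}
\item[(i)] Some $M\succeq0$ satisfies $M=\mc A_K^\T M\mc A_K+Q_K$.
\item[(ii)] In the steady state of \eqref{eq:plant} and \eqref{eq:comp}, we
have $u=Ky_z$, and $K$ vanishes on $\ker\E[y_zy_z^\T]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $\mc A_Kz=\lambda z$ with $z\ne0$ and $|\lambda|\ge1$. The
blocks $W,V$ are only shifted, so they vanish and $\mc Cz\neq0$. Write
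$z=z_0+(0,r,0,0)$ with $z_0\in\mc Z$ and $\mc O^\T r=0$. Since
$\mc H(0,r,0,0)=0$, we have $\mc A_Kz\in\mc Z+(0,\mc Sr,0,0)$. Hence
$\mc Sr-\lambda r$ lies in $\im\mc O$ and is orthogonal to $r$. By
\eqref{eq:shift}, $r=0$, that is, $z\in\mc Z$. Therefore
$(x,h)=(\mc Hz,\mc Cz)$ is an eigenvector, with eigenvalue $\lambda$, of
the noise-free loop
\begin{equation}\label{eq:loop}
x^+=Ax+BKh,\quad h^+=\mc Sh+\mc I_uKh+\mc I_yCx^+,
\end{equation}
where $\mc I_u,\mc I_y$ insert the newest input and output.

(i) Here $z^\He Q_Kz=(1-|\lambda|^2)z^\He Mz\le0$, so $Q_xx=0$ and $Kh=0$.
Then $Ax=\lambda x$, and observability gives $x=0$. Thus
$\mc Sh=\lambda h$, which contradicts $h\ne0$.

(ii) Let $(a^\He,b^\He)\neq0$ be a left eigenvector of \eqref{eq:loop} for
$\lambda$. In the steady state of \eqref{eq:plant} and \eqref{eq:comp}, the
signal $\phi=a^\He x+b^\He y_z$ obeys
\[
\phi^+=\lambda\phi+(a^\He+b^\He\mc I_yC)w+b^\He\mc I_yv^+.
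\]
Its autocorrelation at lag $k$ is $\lambda^k\E|\phi|^2$. This tends to zero
because that loop is stable, so $\phi=0$. The two independent noise terms
must then vanish, which gives $b^\He\mc I_y=0$ and $a^\He Q_w=0$. The
eigenvector equation now gives $a^\He A=\lambda a^\He$, so $a=0$ by
controllability. Thus $b^\He y_z=0$, and hence $Kb=0$. Evaluating the
eigenvector equation at $(x,h)=(0,b)$ gives
$b^\He\mc Sb=\lambda b^\He b$. By \eqref{eq:shift}, $b=0$, a contradiction.
\end{proof}

\subsection{From the window to the whole past}
\begin{lemma}[\textbf{Dimension count}]\label{lem:past}
Let $K$ be stabilizing with $\nabla\mc J(K)=0$. Then, for every stabilizing
$K'$,
\[
\mc J(K')-\mc J(K)=\E[\tilde z^\T Q_z\tilde z+\tilde u^\T R_u\tilde u].
\]
\end{lemma}
\begin{proof}
Let $s=(u,y)$. By \eqref{eq:grad} and $u=Ky_z$, the vector $g(t)$ is
orthogonal to $s(t-n),\dots,s(t)$. It suffices to extend this to all
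earlier times, since then $\E[g^\T d]=0$ in \eqref{eq:diff} by
\eqref{eq:series}.

Write the feedback as $\sum_{i=0}^nD_is(t-i)=0$, where the first block of
$D_0$ is $I_m$. For $1\le k\le n$, split this identity at time $t+k$ into a
past and a future part:
\[
\xi_k(t)=\sum_{i=k}^nD_is(t+k-i)=-\sum_{i=0}^{k-1}D_is(t+k-i).
\]
The first sum involves the times $t+k-n,\dots,t$, so it is orthogonal to
$g(t+j)$ for $0\le j\le k$. The second involves $t+1,\dots,t+k$, so it is
orthogonal to $g(t+j)$ for $k\le j\le n$. With
$\xi=(s,\xi_1,\dots,\xi_n)$, we obtain
\begin{equation}\label{eq:orth}
\E[g(t+j)\,\xi(t)^\T]=0,\qquad 0\le j\le n.
\end{equation}

Let $\mc X_t\subset L^2$ be the span of the entries of $x(t)$ and $\xi(t)$.
Let $\E_t$ denote expectation given $w$ up to time $t-1$ and $v$ up to time
$t$. The plant equations, together with
\[
D_0s^+=-\xi_1,\qquad \xi_k^+=D_ks^++\xi_{k+1}\quad(\xi_{n+1}=0),
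\]
show that $\E_t$ maps $\mc X_{t+1}$, and hence each later $\mc X_{t+j}$,
into $\mc X_t$. The entries of $g(t)$ lie in $\mc X_t$, because
$M=\sum_{j\ge0}(\mc A_K^\T)^jQ_K\mc A_K^j$ gives
\[
g(t)=R_uu(t)+\sum_{j\ge0}\mc B_u^\T(\mc A_K^\T)^j\,\E_t[Q_Kz(t+j+1)],
\]
and $Q_Kz=\mc H^\T Q_xx+\mc C^\T K^\T R_uu$ involves only $x$ and $u$.

Fix an entry $\gamma$ of $g$. The $n+1$ random variables
$\E_t\gamma(t+j)$, $0\le j\le n$, lie in $\mc X_t$ and are orthogonal to
$\xi(t)$ by \eqref{eq:orth}. The orthogonal complement of $\xi(t)$ in
$\mc X_t$ has dimension at most $\dim x=n$. So these variables are linearly
dependent:
\[
\E_t\gamma(t+\ell)=\sum_{j<\ell}\alpha_j\,\E_t\gamma(t+j)
\quad\text{for some }\ell\le n.
\]
Multiply by $s(t-k)$, with $k\ge0$, and take expectations. The correlations
$c_k=\E[\gamma(t)s(t-k)]$ then satisfy
$c_{k+\ell}=\sum_{j<\ell}\alpha_jc_{k+j}$. Since $c_0=\dots=c_n=0$, they
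all vanish.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\emph{Existence.} Along \eqref{eq:comp}, for $0\le i\le n$, the input
$u(t-n+i)$ is $GE^ix_c(t-n)$ plus a linear function of $Y$. Add these
relations with the coefficients of the characteristic polynomial of $E$.
By the Cayley--Hamilton theorem $x_c$ drops out, and $u=K_0y_z$ for some
$K_0$. Let $\Sigma_*$ be the covariance of $y_z$ in the steady state of
\eqref{eq:plant} and \eqref{eq:comp}, and set
$K_*=K_0\Sigma_*\Sigma_*^\dagger$. Since $y_z\in\im\Sigma_*$ almost surely,
$u=K_*y_z$ in that steady state. By Lemma~\ref{lem:stable}(ii), $K_*$ is
stabilizing. Its steady state is therefore the optimal one, so
$\mc J(K_*)=\mc J^*$ and $\nabla\mc J(K_*)=0$.

Let $M_*,P_*$ solve \eqref{eq:lyap} for $K_*$, so that
$\mc CP_*\mc C^\T=\Sigma_*$. Then \eqref{eq:normal} holds, by
\eqref{eq:grad} and the definition of $K_*$. By Lemma~\ref{lem:riccati},
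$(M_*,P_*)$ solves \eqref{eq:riccati} and its gain is $K_*$.

\emph{The identity for $t\ge n$.} Along any run of \eqref{eq:comp},
\[
u(t)-K_*y_z(t)=\alpha x_c(0)+\textstyle\sum_{i=0}^t\beta_iy(i),
\]
with matrices $\alpha,\beta_i$ that depend only on $t$. In steady state the
left side is zero. Correlating with $v(t),\dots,v(0)$ in turn, and using
$R_v\succ0$, gives $\beta_t=\dots=\beta_0=0$. Hence $u^*(t)=K_*y_z(t)$.

\emph{Uniqueness.} Let $M,P\succeq0$ solve \eqref{eq:riccati}, with gain
$K$. By Lemma~\ref{lem:riccati}, \eqref{eq:lyap} and \eqref{eq:normal}
hold. So $K$ is stabilizing by Lemma~\ref{lem:stable}(i), and
$\nabla\mc J(K)=0$ by \eqref{eq:grad}. Lemma~\ref{lem:past} with $K'=K_*$
and $\tilde x=\mc H\tilde z$ gives
\[
0\ge\mc J^*-\mc J(K)=\E[\tilde x^\T Q_x\tilde x+\tilde u^\T R_u\tilde u].
\]
Thus $\tilde u=0$, $Q_x\tilde x=0$ and $\tilde x^+=A\tilde x$ at all times,
and observability gives $\tilde x=0$. The two steady states coincide, so
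$P=P_*$ and $K\Sigma_*=K_*\Sigma_*$. Multiplying by $\Sigma_*^\dagger$ and
using \eqref{eq:normal} gives $K=K_*$. Finally, $M=M_*$ by
\eqref{eq:lyap}.\hfill$\blacksquare$

\end{document}
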